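# Deadbands That Prevent Capacitor-Bank Hunting under OPF-Seeking Inverter Controllers on Linearized Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverter controllers that seek optimal power flow (OPF) solutions treat the positions of capacitor banks as inputs. A voltage-controlled bank, however, reacts to the voltages that the inverters produce. This paper asks when the resulting loop comes to rest. The setting is a linearized radial feeder with reactive-power control, separable convex costs, an optional loss term, hard voltage limits, and no line-flow limits. The OPF problem is assumed feasible, and the inverters reach its solution between actions of the other devices. One bank can then move a distant voltage by an amount exponential in the feeder size. Nevertheless, the product of the voltage change and the price change at each node obeys a bound that depends only on line parameters. It follows that $n$ banks settle, under any switching order and delays, if each deadband exceeds $(2+\sqrt5)n$ times the bank's own voltage step. When losses are priced, that step is weighted by the spread of the $r/x$ ratios. The order $n$ is optimal, since no factor below $n/2$ suffices. Radiality is also needed: with one loop, no factor suffices even for a single bank.

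**Index Terms.** Distribution systems, photovoltaic inverter control, optimal power flow, capacitor banks, hunting.

## I. Introduction

Photovoltaic (PV) inverters that provide voltage support share their feeders with older equipment. A typical capacitor bank switches on when its terminal voltage falls below a deadband, and off when the voltage rises above it. Banks that keep switching under constant load are said to *hunt*. If inverter outputs are frozen and banks act one at a time on current readings, hunting is excluded as soon as each deadband covers the bank's own voltage step. This rule does not depend on the number of banks.

Dall'Anese, Dhople, and Giannakis [1] designed price-based feedback controllers that steer inverters to the solution of a convex relaxation or linear approximation of the OPF problem. Related controllers have since been developed and tested [2], [3]. In [1], capacitor and transformer taps are inputs to the OPF problem, and a remark on discrete variables argues that this makes the controllers fully interoperable with existing switchgear. The convergence theorem there concerns fixed inputs. Yet each switching action changes the OPF solution, whose voltages may trigger another action. *Which deadbands guarantee that this process stops?*

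Prior work treats neighboring questions. Without an optimizer in the loop, local Volt/VAR rules converge under a spectral condition on their slopes and the reactance matrix [4], and switched banks are covered by Hopfield's energy argument [5]. Interactions between PV systems and tap changers are examined through case studies in [6], [7], while [8] makes the taps decision variables. Feedback optimization with an uncertain plant is certified in [9] by matrix inequalities, for given costs and softened voltage limits. Decision-dependent disturbances are handled in [10] using regularization. Sensitivities of optimal solutions and prices are bounded in [11]–[13], in terms of the particular instance or its regularity constants. To my knowledge, no earlier result gives a settling rule that holds uniformly over costs, inverter placements, and binding voltage limits.

This paper obtains such a rule for the model of Section II. That model is balanced, linearized, and radial, has no line-flow limits, and lets the inverters settle between device actions. The contributions are:

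*i)* an inequality that bounds, for any two OPF solutions, the product of the changes in voltage and price at a node (Theorem 1);

*ii)* a global settling condition for banks and droop devices, which involves only device settings and line parameters (Theorem 2); and

*iii)* explicit feeders showing that the deadband factor must grow linearly with the number of banks, that no bound on the spectral radius can replace the condition, and that the result fails on meshed networks (Theorem 3).

Section II formulates the problem, and Section III establishes the settling condition. Section IV turns it into a deadband rule. Section V constructs the test cases, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

*Notation.* Write $(s)_+:=\max\{s,0\}$. The oscillation of a function on a finite set is $\operatorname{osc}f:=\max f-\min f$. For a bounded sequence, $\omega(f):=\limsup_m f[m]-\liminf_m f[m]$.

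### A. Feeder and OPF problem

Consider a tree with substation node $0$ and remaining nodes $\mathcal N=\{1,\dots,N\}$. Line $e$ has resistance $r_e>0$ and reactance $x_e>0$. For $\mathbf a,\mathbf b\in\mathbb R^N$, extended by $a_0=b_0=0$, define $\mathbf L$ by
$$\mathbf a^{\mathsf T}\mathbf L\mathbf b=\sum_{e=(i,j)}\frac{(a_i-a_j)(b_i-b_j)}{x_e}.\tag{1}$$
Let $\mathbf X:=\mathbf L^{-1}$. The entry $X_{ij}$ is the reactance shared by the paths from $0$ to $i$ and from $0$ to $j$, so $0\le X_{ij}\le X_{ii}$.

Let $\mathbf u$ and $\mathbf q$ collect the reactive injections of the controlled inverters and of the legacy devices, respectively. In the linearized model [14], the voltage magnitudes are
$$\mathbf v=\mathbf v^{b}+\mathbf z,\qquad \mathbf z=\mathbf X(\mathbf u+\mathbf q).$$
The reactive flow from $j$ to $i$ on line $e=(i,j)$ is $F_e=F_e^b+(z_j-z_i)/x_e$. The constants $\mathbf v^b$ and $F^b_e$ account for the loads, the real-power generation, and the substation voltage. For given $\mathbf q$, the inverters seek the solution of
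$$
\begin{aligned}
\min_{\mathbf u,\mathbf v}\quad&\gamma\sum_e r_eF_e^2+\sum_{i\in\mathcal N}\big(H_i(v_i)+G_i(u_i)\big)\\
\text{subject to}\quad&\mathbf L(\mathbf v-\mathbf v^b)-\mathbf u-\mathbf q=\mathbf 0,\\
&V^{\min}\le v_i\le V^{\max},\quad u_i\in\mathcal Y_i\qquad\forall\, i\in\mathcal N .
\end{aligned}\tag{2}
$$
This is a linearized version of the reactive-compensation strategy (c1) of [1]. Its three terms price losses, voltage deviations, and inverter effort.

**Assumption 1.** The weight $\gamma$ is nonnegative, each $H_i:\mathbb R\to\mathbb R$ is convex, and each $G_i:\mathbb R\to\mathbb R$ is strictly convex. Each $\mathcal Y_i$ is a nonempty compact interval, equal to $\{0\}$ at nodes without a controlled inverter.

Let $\mathcal Q$ be the compact set of all $\mathbf q$ for which (2) is feasible. On $\mathcal Q$, the solution $(\mathbf u(\mathbf q),\mathbf v(\mathbf q))$ is unique. It is also continuous, because the cost is continuous and the compact feasible set varies continuously with $\mathbf q$ by Hoffman's bound [15].

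The constraints are polyhedral and the cost is finite and convex. Hence the balance constraint has a multiplier $\boldsymbol\lambda$, possibly not unique [16, Thm. 28.2]. Its entries are the nodal *prices* that the controllers of [1] update.

The Hessian $\mathbf E$ of the loss term with respect to $\mathbf v$ is given by (1), with the term for line $e$ multiplied by $\rho_e:=2\gamma r_e/x_e$. At an optimum, $\lambda_i$ is a subgradient at $u_i$ of $G_i$ restricted to $\mathcal Y_i$. Stationarity in $\mathbf v$ supplies a subgradient $\mu_i$ at $v_i$ of $H_i$ restricted to $[V^{\min},V^{\max}]$.

Let $\Delta$ denote the difference between primal-dual solutions at two points of $\mathcal Q$. Subtracting the optimality conditions and using monotonicity of subgradients gives
$$\mathbf L\Delta\mathbf v=\Delta\mathbf u+\Delta\mathbf q,\qquad \mathbf L\Delta\boldsymbol\lambda+\mathbf E\Delta\mathbf v=-\Delta\boldsymbol\mu,\tag{3a}$$
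$$\Delta\lambda_i\Delta u_i\ge0,\qquad \Delta v_i\Delta\mu_i\ge0\qquad\forall\, i\in\mathcal N.\tag{3b}$$
By strict convexity, $\Delta\lambda_i\Delta u_i>0$ whenever $\Delta u_i\ne0$. From (3a),
$$\Delta\boldsymbol\lambda^{\mathsf T}\Delta\mathbf u+\Delta\mathbf v^{\mathsf T}\Delta\boldsymbol\mu+\Delta\mathbf v^{\mathsf T}\mathbf E\Delta\mathbf v=-\Delta\boldsymbol\lambda^{\mathsf T}\Delta\mathbf q .$$
Every term on the left is nonnegative, and therefore
$$\Delta\boldsymbol\lambda^{\mathsf T}\Delta\mathbf q=0\quad\Longrightarrow\quad\Delta\mathbf u=\mathbf 0\ \text{ and }\ \Delta\mathbf v=\mathbf X\Delta\mathbf q.\tag{4}$$

### B. Legacy devices

Legacy devices act at slow instants $m=0,1,2,\dots$.

**Assumption 2.** The data of (2) other than $\mathbf q$ are constant. For every $m$, it holds that $\mathbf q[m]\in\mathcal Q$, and the devices read the settled voltages $\mathbf v[m]=\mathbf v(\mathbf q[m])$.

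**Definition 1.** The legacy equipment at node $i$ has *gain* $\kappa_i\ge 0$ if $\omega(q_i)\le\kappa_i\,\omega(v_i)$ along every trajectory.

Gains of devices at the same node add, and $\kappa_i=0$ at nodes without one. Two types of device are of interest.

*Capacitor banks.* A bank takes finitely many values in $[0,s_i]$. It steps up only upon a reading below $V_i^-$, and down only upon a reading above $V_i^+$. Its deadband is $D_i:=V_i^+-V_i^->0$. Readings may be delayed arbitrarily, provided that their time stamps tend to infinity. If $\omega(q_i)>0$, the bank moves infinitely often in both directions, so $\omega(v_i)\ge D_i$. Its gain is thus $s_i/D_i$.

*Droop devices.* Let $q_i[m]=f_i(v_i[\tau_i(m)])$, where $f_i$ is $\kappa_i$-Lipschitz and $\tau_i(m)\to\infty$. This device has gain $\kappa_i$.

## III. Settling of the Legacy Devices

### A. Primer on feeders with frozen inverters

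Suppose first that $\mathbf u$ is fixed, and that on/off banks switch one at a time on current readings. Bank $i$ moves its own voltage by $X_{ii}s_i$. Let $\bar{\mathbf v}$ collect the midpoints of the deadbands. As in [4], [5], consider the function
$$\tfrac12\mathbf q^{\mathsf T}\mathbf X\mathbf q+\mathbf q^{\mathsf T}(\mathbf v^b+\mathbf X\mathbf u-\bar{\mathbf v}).$$
Its increment at a switching of bank $i$ is strictly less than $s_i(X_{ii}s_i-D_i)/2$. Hence $D_i\ge X_{ii}s_i$ rules out hunting.

This argument uses the symmetry of $\mathbf X$. Once the inverters re-optimize, the map $\mathbf q\mapsto\mathbf v(\mathbf q)$ is nonlinear and its sensitivities need not be symmetric. They can also be exponentially large [cf. Theorem 3(ii)], so a small-gain argument based on a Lipschitz constant would require exponentially wide deadbands.

### B. Settling under OPF-seeking controllers

Set $\theta_e:=\rho_e/\max_{e'}\rho_{e'}$ if $\gamma>0$, and $\theta_e:=1$ if $\gamma=0$. With $\mathcal P_j$ denoting the path from $0$ to $j$, define
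$$\hat X_j:=\sum_{e\in\mathcal P_j}\frac{x_e}{\theta_e}.\tag{5}$$
Thus $\hat X_j=X_{jj}$ if losses are not priced, or if all lines have the same $r/x$ ratio. In general, $\hat X_j/X_{jj}$ lies between one and the quotient of the largest and smallest $r/x$ ratios.

The main step is the following property of trees.

**Lemma 1.** For all $\mathbf a,\mathbf b\in\mathbb R^N$ and $j\in\mathcal N$,
$$|a_jb_j|\le\hat X_j\sum_{i\in\mathcal N}\Big[\big(-b_i[\mathbf L\mathbf a]_i\big)_++\big(a_i[\mathbf L\mathbf b+\mathbf E\mathbf a]_i\big)_+\Big].\tag{6}$$

*Proof.* See Appendix A. □

**Theorem 1.** Under Assumption 1, any two primal-dual solutions of (2) on a radial feeder satisfy
$$|\Delta v_j\,\Delta\lambda_j|\le\hat X_j\sum_{i\in\mathcal N}(-\Delta\lambda_i\Delta q_i)_+\qquad\forall\, j\in\mathcal N.\tag{7}$$

*Proof.* Take $\mathbf a=\Delta\mathbf v$ and $\mathbf b=\Delta\boldsymbol\lambda$ in (6). By (3), one has $-b_i[\mathbf L\mathbf a]_i\le-\Delta\lambda_i\Delta q_i$ and $a_i[\mathbf L\mathbf b+\mathbf E\mathbf a]_i\le0$. □

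In words, a disturbance can be amplified in voltage only at a node where it is attenuated in price. This limits the gain around any loop of devices. The next lemma carries the bound from pairs of operating points to a whole trajectory, along which the binding constraints may change.

**Lemma 2.** Suppose that every two points of a finite set in the $(\xi,\eta)$-plane satisfy $|\Delta\xi\,\Delta\eta|\le C$. Then $\operatorname{osc}\xi\cdot\operatorname{osc}\eta\le(2+\sqrt5)C$.

*Proof.* See Appendix B. □

**Theorem 2.** Let Assumptions 1 and 2 hold on a radial feeder, and suppose that the gains of the legacy devices satisfy
$$\Gamma:=\sum_{i\in\mathcal N}\kappa_i\hat X_i<\sqrt5-2.\tag{8}$$
Then $\mathbf q[m]$, $\mathbf u(\mathbf q[m])$, and $\mathbf v[m]$ converge along every trajectory. In particular, every capacitor bank switches finitely many times.

*Proof.* See Appendix C. □

Condition (8) does not involve the functions $G_i$ and $H_i$, the loads, the voltage limits, or the number, location, and ratings of the inverters. Devices may act simultaneously. The constant in (8) cannot be raised above one, since a lone on/off bank with $D_i<X_{ii}s_i$ can hunt on a feeder without inverters.

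*Remark (model error).* Suppose that the readings of bank $i$ differ from $v_i(\mathbf q[m])$ by at most $\varepsilon<D_i/2$. The argument of Section II-B then gives the gain $s_i/(D_i-2\varepsilon)$. This covers incomplete convergence of the controllers. It also covers the exact AC model, whenever the AC voltages are within $\varepsilon$ of those of (2) in every bank configuration.

## IV. Selection of the Deadbands

**Corollary 1.** Let Assumptions 1 and 2 hold on a radial feeder whose only legacy devices are $n$ capacitor banks.

(i) If $D_i>(2+\sqrt5)\,n\,\hat X_is_i$ for every bank, there is no hunting.

(ii) For a single on/off bank at node $j$, it suffices that $D_j\ge\hat X_js_j$.

*Proof.* Claim (i) is Theorem 2 with $\kappa_i=s_i/D_i$, because $(2+\sqrt5)(\sqrt5-2)=1$. For (ii), if only $q_j$ changes, then
$$|\Delta v_j|\le\hat X_j|\Delta q_j|.\tag{9}$$
This follows from (7) when $\Delta\lambda_j\ne0$, and from (4) otherwise. The two possible readings therefore cannot lie strictly on opposite sides of the deadband. □

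When $\hat X_j=X_{jj}$, a single bank can thus keep the deadband of Section III-A. Three or more banks cannot in general, as the next result shows.

**Theorem 3.** The following instances of (2) exist, with $\gamma=0$, $H_i=0$, and quadratic $G_i$.

(i) For every $n\ge1$ and $0<\beta<n/2$, there is a line feeder with two identical inverters and $n$ on/off banks of equal rating $s$ that hunt, although $D_i\ge\beta X_{ii}s$. They follow a cycle of $2n$ configurations, in each of which exactly one bank is outside its deadband. Moreover, $\operatorname{diag}(\kappa_i)\mathbf X$ has spectral radius below $1/\beta$.

(ii) For every $k\ge1$, there is a line feeder with $N=2k+1$ and reactances in $\{1,2\}$ on which small changes of $q_1$ produce $\Delta v_N=(-2)^k\Delta q_1/2$.

(iii) For every $\beta>0$, there is a network with $N=5$ and one loop on which a single on/off bank hunts, although $D_j\ge\beta X_{jj}s_j$.

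*Proof.* See Section V. □

The least deadband factor that protects $n$ banks on all radial instances of (2) therefore lies between $n/2$ and $(2+\sqrt5)n$. Since $n$ is arbitrary in (i), no positive bound on the spectral radius can replace the sum in (8).

*Remark (real-power curtailment).* Let $\gamma=0$, and let all lines have the same ratio $r_e/x_e=\varrho$. The voltages then depend on the powers of inverter $i$ only through $u_i=Q_i+\varrho P_i$. Minimizing its strictly convex cost over its compact convex operating region, with $u_i$ fixed, leaves a continuous strictly convex cost on an interval. Multipliers exist if the voltage limits can be met strictly in every bank configuration. Under these conditions (3) holds, and Corollary 1 extends to strategies (c2) and (c3) of [1].

*Remark (tap changers).* Let $\gamma=0$, and let a single line $(0,1)$ leave the substation. Suppose that the substation tap changer is the only legacy device and acts on current readings. Raising the substation voltage by one step $t$ has the same effect on (2) as $\Delta q_1=t/x_{01}$. By (9), $\Delta v_1\le t$, so the reactive power entering the feeder does not decrease.

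Line-drop compensation subtracts a nonnegative multiple of that power from the substation voltage. The compensated reading therefore rises by at most $t$, and a deadband of one step prevents hunting. A tap changer that measures a remote node has no such guarantee, by Theorem 3(ii) with large even $k$.

## V. Test Cases

The test cases are solved in closed form. They rely on the following lemma, which also applies to meshed networks, with $\mathbf L$ still defined by (1).

**Lemma 3.** Let $\mathcal B,\mathcal D\subseteq\mathcal N$ be such that the submatrix $\mathbf X_{\mathcal B\mathcal D}$ has full row rank. There is an instance of (2) with inverters at $\mathcal D$, $H_i=0$, and $G_i(u)=u^2/2+d_iu$, that has the following property. For all small $\mathbf q$, the change of the solution from $\mathbf q=\mathbf 0$ solves
$$\min\ \|\Delta\mathbf u\|^2+\Delta\mathbf v^{\mathsf T}\mathbf E\Delta\mathbf v\quad\text{subject to}\quad\mathbf L\Delta\mathbf v=\Delta\mathbf u+\mathbf q,\quad\Delta\mathbf v_{\mathcal B}=\mathbf 0,\tag{10}$$
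where $\Delta\mathbf u$ is supported on $\mathcal D$. If $\gamma=0$, one may take $d_i=-\sum_{b\in\mathcal B}X_{ib}$.

*Proof.* See Appendix D. □

The first three cases have $\gamma=0$ and prove the three claims of Theorem 3. In each case, the bank rating $s$ is chosen last, small enough for Lemma 3 to apply.

### A. Hunting of $n$ banks

Consider the line $0,1,\dots,n+1$, with $x_{01}=1$. Bank $k$ is at node $k+1$, whose reactance from node $1$ is $\ell_k=W^k$, where $W>1$. Take $\mathcal B=\{1\}$ and $\mathcal D=\{1,n+1\}$. Both inverters then have $d_i=-1$.

Since $X_{1i}=1$ for all $i$, the constraint $\Delta v_1=0$ makes the inverters absorb the total injection of the banks. By (10), each absorbs one half. Let $\boldsymbol\sigma\in\{0,1\}^n$ be the bank configuration. The voltage change at bank $k$, divided by its own step $(1+\ell_k)s$, is
$$\nu_k(\boldsymbol\sigma)=\frac{\sum_j\big(\min\{\ell_j,\ell_k\}-\ell_k/2\big)\sigma_j}{1+\ell_k}\ \xrightarrow[W\to\infty]{}\ \frac12\Big(\sum_{j\ge k}\sigma_j-\sum_{j<k}\sigma_j\Big).$$
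The limit has minimum $-(k-1)/2$, attained only when exactly the banks $j<k$ are on. Its maximum is $(n-k+1)/2$, attained only when exactly the banks $j\ge k$ are on. All other values are at least $1/2$ away from both extremes.

Choose $0<\delta<1/4$ with $\beta':=n/2-2\delta>\beta$. Place the normalized thresholds of bank $k$ at distance $\delta$ inside the two extremes, so that its deadband is $\beta'$ times its step. For large $W$, bank $k$ is outside its deadband only in the two configurations just described. Starting with all banks off, banks $1,\dots,n$ switch on in that order, then switch off in that order, and the cycle repeats.

Finally, $X_{ij}/\sqrt{X_{ii}X_{jj}}\to0$ for distinct bank nodes as $W\to\infty$. Since $\kappa_i=1/(\beta'X_{ii})$ at these nodes, the spectral radius of $\operatorname{diag}(\kappa_i)\mathbf X$ tends to $1/\beta'<1/\beta$. This proves (i).

### B. Exponential amplification

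Consider the line $0,1,\dots,2k+1$. The lines $(2l,2l+1)$ with $l\ge1$ have reactance $2$, and all others have reactance $1$. Take $\mathcal B=\{2,4,\dots,2k\}$ and $\mathcal D=\{3,5,\dots,2k+1\}$. With $\Delta\mathbf v_{\mathcal B}=\mathbf 0$, the balance equations at node $1$ and at node $2l$ read
$$2\Delta v_1=q_1,\qquad \Delta v_{2l-1}+\tfrac12\Delta v_{2l+1}=0 .$$
For $q_1=0$, these equations force $\Delta\mathbf v=\mathbf 0$ and hence $\Delta\mathbf u=\mathbf 0$. The square matrix $\mathbf X_{\mathcal B\mathcal D}$ is thus invertible, and Lemma 3 applies. For general $q_1$, they give $\Delta v_{2k+1}=(-2)^kq_1/2$, which proves (ii).

### C. A network with one loop

Join nodes $1,\dots,5$ in a ring, and connect node $1$ to the substation. All reactances equal $1$, except that $x_{23}=1/g$ with $0<g<2$. Take $\mathcal B=\{1,3\}$ and $\mathcal D=\{2,4\}$, and place the bank at node $5$. The balance equations at nodes $1$, $3$, and $5$ read
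$$\Delta v_2+\Delta v_5=0,\qquad g\,\Delta v_2+\Delta v_4=0,\qquad 2\Delta v_5-\Delta v_4=q_5 .$$
As before, $\mathbf X_{\mathcal B\mathcal D}$ is invertible, and $\Delta v_5=q_5/(2-g)$. The effective reactance $X_{55}$ is at most $2$, the reactance of the path $0,1,5$. If $1/(2-g)>2\beta$, a deadband of width $\beta X_{55}s$ fits strictly between the off and on voltages. This proves (iii).

### D. Unequal $r/x$ ratios

The last case shows that $\hat X_j$ cannot be replaced by a fixed multiple of $X_{jj}$. Consider the line $0,1,2,3$ with reactances $1,1,W$. Take $\mathcal B=\{3\}$ and $\mathcal D=\{1,3\}$, and place a bank at node $2$. Let $\rho_{12}\to\infty$ with the other $\rho_e$ fixed.

Problem (10) has a feasible point that leaves the flow on line $(1,2)$ unchanged. Its optimal value thus stays bounded, and the change $q_2+\Delta u_3$ of that flow tends to zero. Hence $\Delta v_2=-W\Delta u_3\to Wq_2$, whereas $X_{22}=2$. A binding limit on the same flow has the same effect, which is why (2) excludes line-flow limits.

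## VI. Concluding Remarks and Future Work

Treating capacitor banks as inputs to an OPF-seeking controller does not by itself make the two interoperable. On the linearized radial model studied here, the deadband factor that guarantees settling of $n$ banks is of order $n$. It does not grow with the size of the feeder or the number of inverters.

The best constant in (8) is not determined, and lies between $\sqrt5-2$ and $1$. Also open are uniform guarantees for exact AC and multi-phase models, and for devices fast enough to react to the transients of the inverter controllers.

## Appendix

### A. Proof of Lemma 1

The proof uses test functions that interpolate between zero and the pair $(-b,a)$ of the classical Wronskian identity. The resulting energy is bounded from below as in the Dirichlet principle for effective resistance.

*Normalization.* Assume $a_jb_j\ne0$, since otherwise (6) is trivial. Changing the signs of both vectors leaves (6) unchanged, so let $a_j>0$. Divide $\mathbf a$ by $a_j$, divide $\mathbf b$ by $|b_j|$, and multiply every $\rho_e$ by $a_j/|b_j|$. Both sides of (6) are divided by $|a_jb_j|$, and the $\theta_e$ do not change. Hence one may assume $a_j=|b_j|=1$. Write $\rho:=\max_e\rho_e$, so that $\rho_e=\theta_e\rho$.

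Regard line $e$ as a segment of length $x_e$, and let $T$ be the resulting metric tree. Extend $a$ and $b$ affinely along each line. Primes denote derivatives along lines. For continuous piecewise affine functions $\varphi,\psi$ on $T$, set
$$J(s):=\varphi'a'+\psi'b'+s\,\psi'a' .$$

*Reduction.* It suffices to find continuous piecewise affine $\varphi,\psi,w$, all vanishing at node $0$, such that:

- (a) at every point, $\varphi$ lies between $0$ and $-b$, and $\psi$ lies between $0$ and $a$;
- (b) $w(j)\ge1$;
- (c) $J(0)\ge0$ and $J(\rho)\ge(w')^2$ almost everywhere.

Indeed, $J$ is affine in $s$, so (c) gives
$$J(\rho_e)=\theta_eJ(\rho)+(1-\theta_e)J(0)\ge\theta_e(w')^2 .$$
Since $a'$ and $b'$ are constant on each line, (1) yields
$$\sum_i\Big(\varphi_i[\mathbf L\mathbf a]_i+\psi_i[\mathbf L\mathbf b+\mathbf E\mathbf a]_i\Big)=\sum_e\int_eJ(\rho_e)\ \ge\sum_{e\in\mathcal P_j}\theta_e\int_e(w')^2\ \ge\ \frac{w(j)^2}{\hat X_j}.$$
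The last step is the Cauchy–Schwarz inequality along $\mathcal P_j$. By (a), the left side is at most the sum in (6). Together with (b), this proves (6).

*Case 1: $\rho\ge1$.* Take $(\varphi,\psi,w)=(-b,a,a)$. Then $J(s)=s(a')^2$, and (a)–(c) hold.

For the remaining cases, let $\rho<1$ and put $c:=b_jb$, so that $a_j=c_j=1$. Let $U$ be the connected component of $\{a>0,\ c>0\}$ that contains $j$. Node $0$ is not in $U$.

Every component of $T\setminus U$ contains exactly one boundary point of $U$, because two such points would close a loop. **This is the step that requires a radial feeder.** At that boundary point, $\min\{a,c\}=0$.

Let $T_a$ be the union of the components whose boundary point has $a=0$. Let $T_c$ be the union of the others, whose boundary points have $c=0<a$. Split $U$ into $U_1:=U\cap\{a\le c\}$ and $U_2:=U\cap\{c\le a\}$.

In each table below, rows $T_a$ and $U_1$ agree where $a=0$, rows $U_1$ and $U_2$ agree where $a=c$, and rows $U_2$ and $T_c$ agree where $c=0$. All the tabulated functions vanish where $a=c=0$. They are therefore continuous on $T$ and vanish at node $0$.

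*Case 2: $\rho<1$ and $c=b$.* Define an auxiliary pair $(\varphi^\circ,\psi^\circ)$, with associated form $J^\circ$, by

| Region | $\varphi^\circ$ | $\psi^\circ$ | $J^\circ(s)$ |
|---|---|---|---|
| $T_a$ | $-b$ | $a$ | $s(a')^2$ |
| $U_1$ | $a-b$ | $a$ | $(1+s)(a')^2$ |
| $U_2$ | $0$ | $b$ | $(b')^2+s\,a'b'$ |
| $T_c$ | $0$ | $0$ | $0$ |

Let $p:=\min\{a,b\}$ on $U$ and $p:=0$ elsewhere. Set
$$(\varphi,\psi):=\frac{(\varphi^\circ,\psi^\circ)+\frac\rho4(-b,a)}{1+\rho/4},\qquad w:=\frac{p+\rho a/2}{\sqrt{1+\rho/4}} .$$
Property (a) holds for both $(\varphi^\circ,\psi^\circ)$ and $(-b,a)$, and hence for their convex combination. Property (b) holds because $w(j)=(1+\rho/2)/\sqrt{1+\rho/4}\ge1$.

For (c), note that
$$(1+\rho/4)\,J(s)=J^\circ(s)+\tfrac14\rho s(a')^2 .$$
This is nonnegative at $s=0$. At $s=\rho$, it equals $(a'+\rho a'/2)^2$ on $U_1$ and $(b'+\rho a'/2)^2$ on $U_2$, and it is at least $(\rho a'/2)^2$ elsewhere. Thus $J(\rho)\ge(w')^2$.

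*Case 3: $\rho<1$ and $c=-b$.* Define $\varphi$, $\psi$, and $w$ by

| Region | $\varphi$ | $\psi$ | $w$ | $J(0)$ | $J(\rho)-(w')^2$ |
|---|---|---|---|---|---|
| $T_a$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $U_1$ | $a$ | $0$ | $a$ | $(a')^2$ | $0$ |
| $U_2$ | $c$ | $a-c$ | $c+\frac\rho2(a-c)$ | $(c')^2$ | $(\rho-\frac{\rho^2}{4})(a'-c')^2$ |
| $T_c$ | $c$ | $a$ | $\frac\rho2a$ | $0$ | $(\rho-\frac{\rho^2}{4})(a')^2$ |

The last two columns follow by substituting $b'=-c'$. They are nonnegative, which gives (c). Property (a) holds row by row, and $w(j)=1$. □

### B. Proof of Lemma 2

Assume $\operatorname{osc}\xi>0$, since otherwise there is nothing to prove. It suffices to treat $C>0$, as the case $C=0$ follows in the limit. Rescale so that $\operatorname{osc}\xi=C=1$.

After a translation and possibly a reflection, all points have $0\le\xi\le1$, and the set contains $(0,0)$ and $(1,h)$ with $0\le h\le1$. A point with $\eta>h$ satisfies $\xi\le1/\eta$ and $1-\xi\le1/(\eta-h)$. Adding these inequalities gives $\eta^2-(h+2)\eta+h\le0$, and so
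$$\eta-\frac h2\le1+\frac{\sqrt{h^2+4}}2\le1+\frac{\sqrt5}2 .$$
The same bound is trivial for $\eta\le h$. The symmetry $(\xi,\eta)\mapsto(1-\xi,h-\eta)$ gives it for $h/2-\eta$ as well. Hence $\operatorname{osc}\eta\le2+\sqrt5$. □

### C. Proof of Theorem 2

The limit points of $\mathbf q[m]$ form a nonempty compact subset of $\mathcal Q$. Select a finite subset $\Omega$ of them that contains a maximizer and a minimizer of each function $q_i$ and each function $v_i(\mathbf q)$. All oscillations below are taken over $\Omega$. By continuity of $\mathbf v(\cdot)$ and Definition 1,
$$\operatorname{osc}q_i=\omega(q_i)\le\kappa_i\,\omega(v_i)=\kappa_i\operatorname{osc}v_i .\tag{11}$$

Fix one multiplier $\boldsymbol\lambda$ at each point of $\Omega$, and define
$$\Theta:=\sum_i\operatorname{osc}\lambda_i\cdot\operatorname{osc}q_i<\infty .$$
By Theorem 1, every pair of points in $\Omega$ satisfies $|\Delta v_j\Delta\lambda_j|\le\hat X_j\Theta$. Lemma 2 then gives
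$$\operatorname{osc}\lambda_j\cdot\operatorname{osc}v_j\le(2+\sqrt5)\hat X_j\Theta\qquad\forall\, j\in\mathcal N .$$
Multiplying by $\kappa_j$, summing over $j$, and using (11) yields $\Theta\le(2+\sqrt5)\Gamma\,\Theta$. By (8), it follows that $\Theta=0$.

Consequently, $\Delta\boldsymbol\lambda^{\mathsf T}\Delta\mathbf q=0$ for every pair in $\Omega$, and (4) gives $\Delta\mathbf v=\mathbf X\Delta\mathbf q$. Since $0\le X_{ji}\le X_{ii}\le\hat X_i$, a second use of (11) shows that
$$\max_j\operatorname{osc}v_j\le\sum_i\hat X_i\operatorname{osc}q_i\le\Gamma\max_i\operatorname{osc}v_i .$$
As $\Gamma<1$, every $\operatorname{osc}v_i$ vanishes. By (11), every $\omega(q_i)$ vanishes too, so $\mathbf q[m]$ converges. The sequences $\mathbf u(\mathbf q[m])$ and $\mathbf v[m]$ converge by continuity. A bank that switched infinitely often would force $\omega(v_i)\ge D_i>0$, which is impossible. □

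### D. Proof of Lemma 3

Choose the reactive loads so that $v_i^b=V^{\max}$ on $\mathcal B$, and $v_i^b$ lies strictly between the limits elsewhere. This is possible because $\mathbf X$ is invertible. Take $\mathcal Y_i=[-1,1]$ on $\mathcal D$.

Set $\mu_i=1$ on $\mathcal B$ and $\mu_i=0$ elsewhere. Let $\mathbf g$ be the gradient of the loss term at $\mathbf v=\mathbf v^b$. Put $\boldsymbol\lambda:=-\mathbf X(\boldsymbol\mu+\mathbf g)$, and $d_i:=\lambda_i$ on $\mathcal D$. The point $(\mathbf u,\mathbf v)=(\mathbf 0,\mathbf v^b)$ then satisfies the optimality conditions of (2) at $\mathbf q=\mathbf 0$. If $\gamma=0$, then $\mathbf g=\mathbf 0$, which gives the stated $d_i$.

By the rank condition, (10) has a unique solution and unique multipliers, all linear in $\mathbf q$. Scale its objective by $1/2$, and add its solution and multipliers to those just constructed. The balance and stationarity equations of (2) continue to hold. For small $\mathbf q$, the multipliers on $\mathcal B$ remain positive, and all other voltage limits and inverter ratings remain inactive. The resulting point is therefore optimal. □
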